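# Attaining the Lagrangian bound in intermodal routing with scheduled services when cycles can be profitable

Claude

*Autonomous unpublished manuscript*

**Abstract** Ayar and Yaman showed that a time-space formulation of the intermodal multicommodity routing problem with scheduled services attains the Lagrangian dual bound, provided that the costs rule out cycles. We remove this assumption, for nonnegative costs and positive travel times. Suppose that the seaports are arranged in a sequence of zones, that a route crosses each zone boundary at most $z$ times, and that each zone has at most $\kappa$ seaports where a round trip can be cheaper than stocking. For fixed $z$, we attain the bound with $O(2^\kappa n^z\log n)$ variables and constraints per commodity, where $n$ is the number of seaports and services. The exponent is optimal for every $z$: in the worst case, a linear relaxation with $n^{z-\varepsilon}$ inequalities that do not depend on the service costs misses the bound by a factor $n^{\delta}$, with $\delta=\delta(z,\varepsilon)>0$. On a class of networks closed under butterfly minors, such relaxations of polynomial size can attain the bound for all schedules if and only if the class has bounded directed treewidth.

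**Keywords** Intermodal routing · Scheduled services · Lagrangian relaxation · Extended formulations · Directed treewidth

## 1 Introduction

An intermodal operator moves containers by truck and on maritime services with fixed schedules and capacities. Ayar and Yaman [2] model its planning task as the *intermodal multicommodity routing problem with scheduled services (IMR-S)*. Each commodity is either trucked to its destination or sent along a simple path of services, subject to time restrictions. The objective is to minimize the cost of transportation and of stocking at seaports.

Their main theorem compares three lower bounds. Let $LD$ be the Lagrangian dual bound obtained by relaxing the capacities, *M1T* their strengthened arc formulation, and *M2* their time-space formulation. Writing $LP(\cdot)$ for the linear programming bound, they prove
$$LD=LP(M2)\ge LP(M1T),$$
and the same relations after variable fixing based on capacities. The theorem assumes that the costs keep cycles from occurring. If a round trip is cheaper than stocking, both relations can fail.

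In this paper, we determine how large a formulation must be to attain $LD$ without this assumption. We keep the costs nonnegative and the travel times positive. The answer depends on an arrangement of the seaports into ordered zones. Let $z$ bound the number of times a route crosses a zone boundary, and let $\kappa$ bound the number of seaports per zone with a profitable round trip.

For fixed $z$, we give a formulation *M3* with $O(2^\kappa n^z\log n)$ variables and constraints per commodity such that
$$LD=LP(M3)\ge\max\{LP(M2),LP(M1T)\}.$$
Without profitable round trips, one can take $z=1$ and $\kappa=0$. We then recover the theorem of [2] with size $O(n\log n)$, whereas *M2* can have size $\Theta(n^2)$.

Next, we prove that the exponent $z$ cannot be lowered for relaxations whose constraints do not depend on the service costs, even if a small polynomial loss in the bound is accepted. The proof needs no complexity assumption. In particular, if $h$ seaports meet all cycles, the optimal exponent is $2h+1$. Finally, among classes of networks closed under butterfly minors, we characterize those for which polynomial size suffices.

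Below, we first review work on time-constrained paths and then the sources of our techniques.

Song and Chen [19] use a time-space network for a single commodity, and Moccia et al. [17] use column generation for a more general routing problem. Optimal walks under waiting restrictions can be computed efficiently; see Brunelli and Viennot [4]. Simple paths are harder. Casteigts et al. [6] prove that finding a simple temporal path with bounded waiting times is NP-hard, and W[1]-hard in the pathwidth. Cauvi and Viennot [7] study further parameters. Barrett et al. [3] find simple paths under regular language constraints in polynomial time on graphs of bounded treewidth.

Our formulations follow dynamic programs, in the manner of Martin et al. [16]. Building several pieces of a path simultaneously goes back to Fortune et al. [12]. The parameter $z$ adapts the zig-zag number of de Oliveira Oliveira [9], whose tree version [10] underlies Sect. 5, together with the work of Johnson et al. [13]. Compressing a flow network with a segment tree is also standard; see, e.g., [5].

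The lower bound starts from the factorization argument of Yannakakis [21]. Testing slack functions against a randomly planted signed density is due to Chan et al. [8] and was developed by Kothari et al. [15]. Combining sunflowers with random colourings comes from the monotone circuit bounds of Razborov [18] and Alon and Boppana [1].

The two closest studies are [2] and [6]. The first excludes profitable cycles. The second concerns running times, and it already uses repeated vertices to enforce consistency between parts of a path. To our knowledge, matching exponents for the size of linear programs have not been obtained for either problem.

Section 2 defines the problem and the parameters. Section 3 presents the formulation, and Sect. 4 proves the lower bound. Section 5 treats directed treewidth, and Sect. 6 concludes.

## 2 Problem definition and profitable cycles

Let $G=(N,A)$ be the network of seaports and services, possibly with parallel arcs, and let $n=|N|+|A|$. Service $a$ joins two different seaports. It has a loading window $[e_a,l_a]$, a travel time $\tau_a>0$, a unit cost $c_a$ and a capacity $u_a$. It arrives at time $\theta_a=l_a+\tau_a$. Stocking at seaport $i$ costs $p_i$ per unit of volume and time.

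Commodity $k\in K$ has origin $o_k$, destination $d_k$, volume $w_k>0$, release time $r_k$ and duedate $q_k$. Truck costs and times are denoted by $c_{o_ki}$, $\tau_{o_ki}$, and so on. All data are nonnegative. As in the example of [2], some truck connections may be absent.

The *legs* of commodity $k$ are the services and the following truck moves:

- A *pickup* goes from $o_k$ to a seaport $i$ and arrives at time $r_k+\tau_{o_ki}$.
- A *delivery* goes from a seaport $i$ to $d_k$ and has window $[0,q_k-\tau_{id_k}]$. It is omitted if this window is empty.

Leg $b$ *may follow* leg $a$ if $b$ starts at the seaport $i$ where $a$ ends and $\theta_a\le l_b$. The stocking cost is then $W(a,b)=p_i(e_b-\theta_a)^+$.

A *trip* is a sequence of legs from a pickup to a delivery in which each leg may follow the previous one. Its cost $c(P)$ is the sum of its leg and stocking costs. Arrival times increase along a trip, so no service is repeated. A *route* is a trip that visits no seaport twice. Problem *IMR-S* asks for a route or a timely direct shipment for each commodity, within the capacities and at minimum total cost.

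Let $\mathcal P_k$ be the set of routes of commodity $k$. These are the paths allowed by the Lagrangian subproblem (23)–(33) of [2]. By linear programming duality, $LD$ is the optimal value of

$$\begin{aligned}
\min\quad&\sum_{k\in K}w_k\Big(c_{o_kd_k}y^k+\sum_{P\in\mathcal P_k}c(P)\lambda^k_P\Big)&&&&(1)\\
\text{s.t.}\quad&y^k+\sum_{P\in\mathcal P_k}\lambda^k_P=1&&\forall k\in K&&(2)\\
&\sum_{k\in K}w_k\sum_{P\in\mathcal P_k:\,a\in P}\lambda^k_P\le u_a&&\forall a\in A&&(3)\\
&\lambda,y\ge0.&&&&(4)
\end{aligned}$$

In all models, we fix $y^k=0$ if the direct shipment is absent or late. An infeasible program has value $+\infty$.

We need two facts about the models of [2]. First, every route satisfies the single-commodity constraints of *M1T*, so $LD\ge LP(M1T)$. Second, *M2* is a flow formulation on acyclic networks whose paths are the trips. Hence $LP(M2)$ is the value of (1)–(4) with trips in place of routes, and $LD\ge LP(M2)$. The same facts hold for *LDC*, *M1TC* and *M2C*, which forbid service $a$ to commodity $k$ when $w_k>u_a$.

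We give an example of the difference between trips and routes. One unit reaches seaport 1 at time 0 and can be delivered only from seaport 3, with a late duedate. Services $1\to2$, $2\to1$ and $1\to3$ have windows $[0,0]$, $[1,1]$ and $[2,2]$, unit travel times and unit capacities. Let $p_1=1$ and let all other costs be zero.

The only route costs 2, while the trip through seaport 2 costs nothing. Since *M1T* allows only one unit to arrive at seaport 1, its relaxation must use the route. Thus $LD=LP(M1T)=2$, but $LP(M2)=0$.

Call seaport $i$ *critical* if some commodity has legs $a_0,\dots,a_{r+1}$, with $r\ge1$, such that each may follow the previous one, both $a_0$ and $a_r$ end at $i$, and
$$\sum_{j=1}^rc_{a_j}+\sum_{j=0}^rW(a_j,a_{j+1})<W(a_0,a_{r+1}).$$
Critical seaports can be found by shortest path computations. We take their absence as the precise meaning of the assumption that is stated informally in [2].

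From now on, $R$ is any set of seaports containing all critical ones. The choice $R=N$ is valid for all costs.

**Proposition 1** *If a trip visits each seaport of $R$ at most once, then some route uses a subset of its services and costs no more.*

*Proof* Suppose that legs $a_0$ and $a_r$ of the trip end at the same seaport, which is then not critical. Delete $a_1,\dots,a_r$. The result is a trip, since $\theta_{a_0}<\theta_{a_r}\le l_{a_{r+1}}$, and its cost has not increased. Repeat until a route remains. □

Consider an ordered partition of $N$ into nonempty *zones* $N_1,\dots,N_J$. A service *crosses cut $j$* if exactly one of its ends is in $N_1\cup\dots\cup N_j$. For $z\ge1$, the partition is a *$(z,\kappa)$-layout* if every route has at most $z$ services crossing any one cut and every zone contains at most $\kappa$ seaports of $R$.

Every instance has a layout, since a single zone gives a $(1,|R|)$-layout. Another choice is the following.

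**Proposition 2** *If $h$ seaports meet every directed cycle of $G$ that contains a seaport of $R$, then there is a $(2h+1,1)$-layout.*

*Proof* List these $h$ seaports first, each as a zone. Then list the strong components of the remaining network in topological order. A component containing a seaport of $R$ is a singleton.

Every service that goes to an earlier zone ends at one of the $h$ seaports, so a route has at most $h$ such services. Forward and backward crossings of a cut alternate. Hence there are at most $2h+1$ crossings. □

## 3 An extended formulation

In this section, we fix $z$ and a $(z,\kappa)$-layout. Constants in $O(\cdot)$ may depend on $z$. For each commodity, we first represent its trips in a sparse network. We then build a second network that prevents repeated visits to $R$.

The *transfer network* $T_k$ has nodes $o=o_k$ and $d=d_k$, and a node $[a]$ for each service $a$. For each seaport $i$, it also has a balanced binary tree. The leaves of this tree are, in increasing order, the arrival times of legs ending at $i$ and the window endpoints of legs starting at $i$. The arcs *of seaport $i$* are as follows.

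- Each leg $a$ ending at $i$ has an *entry arc* of cost $c_a$ to leaf $\theta_a$. It starts at $[a]$, or at $o$ if $a$ is a pickup.
- Each leaf $t$ has an arc to the next leaf $t'$, of cost $p_i(t'-t)$.
- Each tree node has an arc of cost zero to its parent.
- For each leg $b$ starting at $i$, take the $O(\log n)$ maximal subtrees whose leaves all lie in $[e_b,l_b]$. Their roots have arcs of cost zero to $[b]$, or arcs of cost $c_b$ to $d$ if $b$ is a delivery.

This network has $O(n)$ nodes and $O(n\log n)$ arcs. One can pass through seaport $i$ from leg $a$ to leg $b$ exactly when $\theta_a\le l_b$. The cheapest way leaves the leaves at time $\max\{\theta_a,e_b\}$ and pays $W(a,b)$ for stocking.

Since travel times are positive, $T_k$ is acyclic. Every $o$–$d$ path describes a trip and costs at least as much as that trip. Every trip is described by a path of equal cost.

Call the nodes other than $o$ and $d$ *inner*. Every arc has an inner end, and every inner node meets arcs of at most two zones. For an arc $\omega=(u,v)$, let $\partial\omega=\mathbf 1_v-\mathbf 1_u$. For a vector $S$ on the nodes of $T_k$, let $\|S\|$ be the number of inner nodes where $S$ is nonzero.

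A *state* is a triple $(S,j,U)$, where $S$ has entries in $\{-1,0,1\}$, $\|S\|\le z$, $1\le j\le J$ and $U\subseteq R\cap N_j$. We also require:

$$\text{if }\|S\|=z,\text{ then }S\text{ is nonzero at an inner end of an arc of zone }j.\tag{5}$$

The vector $S$ records the loose ends of a partly built path. The set $U$ records the seaports of $R$ already entered in the current zone.

The nodes of the *state network* $H_k$ are the states and a sink $(\mathbf 1_d-\mathbf 1_o,J+1,\emptyset)$. The source is $(0,1,\emptyset)$. There are two kinds of arcs.

- For each arc $\omega$ of zone $j$, join $(S,j,U)$ to $(S+\partial\omega,j,U')$ whenever both are states. If $\omega$ is an entry arc of a seaport $i\in R$, we require $i\notin U$ and set $U'=U\cup\{i\}$. Otherwise $U'=U$. The new arc has *label* $\omega$ and the cost of $\omega$.
- Join $(S,j,U)$ to $(S,j',\emptyset)$ at no cost, where $j'>j$ is the least index for which this is a node, if there is one.

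**Proposition 3** *The network $H_k$ is acyclic and has $O(2^\kappa n^z\log n)$ nodes and arcs. The labels of a source–sink path form an $o$–$d$ path of $T_k$ that enters each seaport of $R$ at most once. Every path of $T_k$ that describes a route arises in this way.*

*Proof* There are $O(n^{z-1})$ vectors with $\|S\|<z$, each with at most $n$ choices of $j$. There are $O(n^z)$ vectors with $\|S\|=z$, each with at most $2z$ choices of $j$ by (5). Thus there are $O(2^\kappa n^z)$ states and unlabelled arcs.

Now fix a label $\omega$. One of $S$ and $S+\partial\omega$ is nonzero at an inner end of $\omega$. Hence $S$ has at most $z-1$ nonzero inner entries away from the ends of $\omega$. So $O(2^\kappa n^{z-1})$ arcs have this label, which proves the size bound.

A cycle of $H_k$ would consist of labelled arcs, and its labels would give a nonzero circulation in $T_k$. This is impossible. Along a source–sink path, the vectors $\partial\omega$ sum to $\mathbf 1_d-\mathbf 1_o$. The labels therefore form an integral unit flow in an acyclic network, that is, an $o$–$d$ path. The index $j$ never decreases, and $U$ only grows while $j$ is fixed. Hence each seaport of $R$ is entered at most once.

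Conversely, let $\pi$ describe a route. We add its arcs zone by zone, and let $S$ be the sum of $\partial\omega$ over the arcs added so far. The entries of $S$ are in $\{-1,0,1\}$. When zone $j$ is complete, $\|S\|$ is the number of services of the route that cross cut $j$, so $\|S\|\le z$.

We must order the arcs within a zone so that this bound persists. They form maximal subpaths of $\pi$, which we call *stretches*. An inner end of a stretch is *old* if the other arc of $\pi$ at that node belongs to an earlier zone, and *new* otherwise.

Completing a stretch changes $\|S\|$ by its number of new ends minus its number of old ends. Process the stretches in nondecreasing order of this change. Between stretches, $\|S\|$ then first decreases and later increases, so it stays at most $z$.

Add the arcs of each stretch consecutively from one end. Start at an old end if possible, and otherwise at $o$ or $d$ if possible. While the stretch is partly built, one of the following holds.

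- It has an old end, and $\|S\|$ equals its value before the stretch.
- It has a new end and no old end, and $\|S\|$ equals its value after the stretch.
- It is all of $\pi$, and $\|S\|=1$.

Thus $\|S\|\le z$ throughout.

Condition (5) holds before and after each addition of an arc $\omega$. Indeed, if one of the two vectors had $z$ nonzero inner entries and vanished at the inner ends of $\omega$, the other would have more than $z$. The requirement $i\notin U$ holds because $\pi$ describes a route. Finally, the unlabelled arcs lead from the source to the first zone used by $\pi$, from each used zone to the next, and from the last one to the sink. □

Let $f^k_\gamma$ be the flow on arc $\gamma$ of $H_k$, and let $\sigma_\gamma$ be the cost of this arc. Let $E^k_a$ be the set of arcs labelled with the entry arc of service $a$. The formulation *M3* is

$$\begin{aligned}
\min\quad&\sum_{k\in K}w_k\Big(c_{o_kd_k}y^k+\sum_\gamma\sigma_\gamma f^k_\gamma\Big)&&&&(6)\\
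\text{s.t.}\quad&f^k\ge0\text{ is a source–sink flow of value }1-y^k\text{ in }H_k&&\forall k\in K&&(7)\\
&x^k_a=\sum_{\gamma\in E^k_a}f^k_\gamma&&\forall k\in K,\ a\in A&&(8)\\
&\sum_{k\in K}w_kx^k_a\le u_a&&\forall a\in A&&(9)\\
&x^k_a,\,y^k\in\{0,1\}&&\forall k\in K,\ a\in A.&&(10)
\end{aligned}$$

Let *M3C* be *M3* with $x_a^k=0$ whenever $w_k>u_a$.

**Theorem 1** *Fix $z\ge1$. Given an instance with nonnegative data, positive travel times and a $(z,\kappa)$-layout, the model M3 has $O(2^\kappa n^z\log n)$ variables and constraints per commodity and the same optimal value as IMR-S. Moreover,*
$$LD=LP(M3)\ge\max\{LP(M2),LP(M1T)\},$$
$$LDC=LP(M3C)\ge\max\{LP(M2C),LP(M1TC)\}.$$

*Proof* The size follows from Proposition 3. By the same proposition, each route gives a path of $H_k$ with the same services and cost. Hence $LP(M3)\le LD$, and the optimal value of *M3* is at most that of *IMR-S*.

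Conversely, decompose each $f^k$ into paths. By Propositions 3 and 1, each path can be replaced by a route that uses a subset of its services and costs no more. This gives a solution of (1)–(4), so $LD\le LP(M3)$.

If (10) holds, all paths in the decomposition of $f^k$ use the same services. Taking the cheapest one and replacing it by a route gives a solution of *IMR-S* of no greater cost.

The replacements never introduce a service, so the argument also gives $LDC=LP(M3C)$. The inequalities were established in Sect. 2. □

If there are no critical seaports, take $R=\emptyset$ and one zone. Proposition 1 then gives $LP(M2)=LD$, and *M3* attains this bound with size $O(n\log n)$ per commodity. In *M2*, a seaport with $\Theta(n)$ distinct arrival times followed by $\Theta(n)$ departures creates $\Theta(n^2)$ variables.

## 4 A lower bound on the size of linear relaxations

A *timetable* is an instance with one commodity of unit volume, unit capacities and no direct shipment, in which everything except the service costs is specified. For a timetable, $LD$ is the least cost of a route. Its *port graph* is $G$ with parallel services merged.

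A *linear relaxation of size $m$* of a timetable consists of:

- a polyhedron $\Pi$ given by $m$ inequalities and any number of equations, in any number of variables;
- a point $\xi_P\in\Pi$ for each route $P$;
- for each service cost vector $c\in\{0,1\}^A$, an affine function $\phi_c$ with $\phi_c(\xi_P)=c(P)$ for every route $P$.

Its *bound* is $\inf_\Pi\phi_c$. This is the usual model for lower bounds [8]. It includes the relaxations of *M1T* and *M2*, and that of *M3* with $R=N$.

We first prove a lower bound for a colouring problem and then encode that problem in a timetable. Write $[Q]=\{1,\dots,Q\}$. For $\chi:[\nu]\times[Q]\to[\nu-1]$ and $b\in[Q]^\nu$, let
$$F_\chi(b)=\big|\{(v,v'):v<v',\ \chi(v,b_v)=\chi(v',b_{v'})\}\big|.$$
With $L=\binom\nu2$, the pigeonhole principle gives $1\le F_\chi\le L$.

**Proposition 4** *For each $\nu\ge3$ there is $C_\nu>0$ with the following property. Let $Q\ge3$ and $0<\eta\le1$. Suppose that $g_1,\dots,g_m$ are nonnegative functions on $[Q]^\nu$ and that every $F_\chi-\eta$ is a nonnegative combination of them. Then*
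$$m\ge C_\nu\,\eta^{2\nu+1}(Q/\ln Q)^\nu.$$

*Proof* We may assume $m\le Q^\nu$, by taking $C_\nu\le1$.

Let $\zeta$ be uniform in $[\nu-1]^\nu$. For $I\subsetneq[\nu]$, let $D_I(\zeta)$ be the indicator that the $\zeta_v$, $v\in I$, are distinct, scaled to have mean 1. A restriction of a uniformly random injection is a uniformly random injection, so $\mathbb E[D_I\mid\zeta_{I'}]=D_{I\cap I'}$. Put
$$D=\sum_{I\subsetneq[\nu]}(-1)^{\nu-1-|I|}D_I,\qquad\Lambda=\max|D|.$$
For $I'\subsetneq[\nu]$, the sum of $(-1)^{\nu-1-|I|}D_{I\cap I'}$ over all $I\subseteq[\nu]$ is zero, as one sees by toggling an element outside $I'$. The term for $I=[\nu]$ is $-D_{I'}$. Hence
$$\mathbb E[D\mid\zeta_{I'}]=D_{I'}\ge0.\tag{11}$$
In particular, $\mathbb ED=1$ and $\mathbb E[D\,\mathbf 1_{\zeta_v=\zeta_{v'}}]=0$ for $v\ne v'$.

Let $\beta=\eta/(2L)$ and $s=\lceil6\nu\Lambda^2\beta^{-2}\ln Q\rceil$. A *sunflower* is a set of $s$ vectors in $[Q]^\nu$ whose entries, in each coordinate, are all equal or all different. By the theorem of Erdős and Rado [11], applied to the sets $\{(v,b_v):v\in[\nu]\}$, any set of more than $\nu!(s-1)^\nu$ vectors contains a sunflower.

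As long as the support of $g_j$ contains a sunflower, subtract the largest multiple of its indicator that keeps $g_j$ nonnegative. Each subtraction shrinks the support. Thus $g_j$ is a nonnegative combination of at most $Q^\nu$ sunflower indicators, plus a nonnegative remainder supported on at most $\nu!(s-1)^\nu$ vectors. Let $B$ be the union of the supports of the remainders. Then $|B|+1\le m\,\nu!\,s^\nu$.

Choose $\chi$ uniformly at random and write $\chi(b)=(\chi(v,b_v))_{v\in[\nu]}$. Fix one of the sunflowers and condition on the colours in its constant coordinates, which form a proper subset of $[\nu]$. The values $D(\chi(b))$ on its members are then independent and lie in $[-\Lambda,\Lambda]$. By (11), they have nonnegative mean.

By Hoeffding's inequality, their average is below $-\beta$ with probability at most $\exp(-s\beta^2/(2\Lambda^2))\le Q^{-3\nu}$. There are at most $Q^{2\nu}$ sunflowers in the decompositions. So, with probability at least $1-Q^{-\nu}$, all these averages are at least $-\beta$.

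Define
$$\psi(b)=D(\chi(b))+\beta+\Lambda\mathbf 1_B(b),\qquad \Psi=Q^{-\nu}\sum_b\psi(b)\,(F_\chi(b)-\eta).$$
On the event above, $\psi$ has nonnegative sum over each sunflower and is nonnegative on $B$. Therefore $\sum_b\psi(b)g_j(b)\ge0$ for every $j$, and $\Psi\ge0$. In every case $\Psi\ge-\Lambda L$, so $\mathbb E\Psi\ge-\Lambda LQ^{-\nu}$.

On the other hand, $\mathbb E[D(\chi(b))(F_\chi(b)-\eta)]=-\eta$ for each $b$. Hence
$$\mathbb E\Psi\le-\eta+\beta L+\Lambda L|B|Q^{-\nu}.$$
Together these give $\eta/2\le\Lambda L\,m\,\nu!\,(s/Q)^\nu$. Since $s=O_\nu(\eta^{-2}\ln Q)$, the claim follows. □

For even $X$, the *cylindrical grid* of order $X/2$ has vertices $(x,y)$ with $x\in\mathbb Z_X$ and $0\le y<X/2$. We call $x$ the column and $y$ the row. Its arcs go from $(x,y)$ to $(x+1,y)$, to $(x,y+1)$ if $x$ is even, and to $(x,y-1)$ if $x$ is odd, whenever these vertices exist.

**Proposition 5** *Fix positive integers $z,t$ with $\nu=zt\ge3$. For every $Q\ge3$, there is a timetable with $Q\le n=O_{z,t}(Q^{t+5})$ that has the following properties.*

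1. *It has a $(z,z+1)$-layout with $R=N$.*
2. *It has routes $P_b$, $b\in[Q]^\nu$, such that for every $\chi$ some $c\in\{0,1\}^A$ gives $c(P_b)=F_\chi(b)$ for all $b$, and $LD\ge1$.*
3. *If $z=2h+1$, its port graph is a subgraph of a cylindrical grid, and $h$ seaports meet all its directed cycles.*

*Proof* The vector $b$ is written as a word with one letter for each pair of variables. A route reads this word several times. Simplicity forces it to read the same word each time, while the current time stores a few variables and checks their occurrences. We first take $z=2h+1$.

*Live variables.* For $v\in[\nu]$, let $I_v=\{v,\dots,v+t\}\subseteq[2t(h+1)]$. Each $I_v$ meets $t+1$ residue classes modulo $2t$, so any two of these sets meet a common class. (Such families are familiar from circular arc colouring [20].)

For every pair $v<v'$, choose a common residue in $[2t]$. Number the pairs $\ell=1,\dots,L$ so that the chosen residues $\rho_\ell$ are nondecreasing. A *letter* for pair $\ell$ is an element of $[Q]^2$, read as values of its two variables.

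The *steps* are the pairs $(r,\ell)$, with $0\le r\le h$ and $\ell\in[L]$, in lexicographic order. We call $r$ the *pass*. Variable $v$ is *live* at $(r,\ell)$ if $2tr+\rho_\ell\in I_v$. The quantity $2tr+\rho_\ell$ is nondecreasing along the steps, and we obtain:

- (a) At most $t+1$ variables are live at any step.
- (b) The steps at which a given variable is live are consecutive.
- (c) Each variable of pair $\ell$ is live at $(r,\ell)$ for some $r$.

*Paths in the grid.* Let $X=4Q^2L+4$ and $x_\ell=1+4Q^2\ell$. Number the letters $\sigma=1,\dots,Q^2$, and define the column $\gamma(\ell,\sigma)=x_{\ell-1}+4\sigma-2$.

The path $P(r,\ell,\sigma)$ follows row $2r$ from column $x_{\ell-1}$ to column $x_\ell$, with these detours.

- If $r$ is not the last pass and $\gamma=\gamma(\ell,\sigma)$, it goes from $(\gamma-1,2r)$ to $(\gamma,2r)$ through $(\gamma-1,2r+1)$ and $(\gamma,2r+1)$.
- If $r>0$, then for every $\gamma=\gamma(\ell,\sigma')$ with $\sigma'\ne\sigma$, it goes from $(\gamma,2r)$ to $(\gamma+1,2r)$ through $(\gamma,2r-1)$ and $(\gamma+1,2r-1)$.

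If $\ell=L$ and $r<h$, it continues from $(x_L,2r)=(X-3,2r)$ through
$$(X-2,2r),\ (X-2,2r+1),\ (X-1,2r+1),\ (0,2r+1),\ (0,2r+2),\ (1,2r+2).$$
All these paths lie in the cylindrical grid. Choosing a letter for each step gives a walk, and

- (d) this walk is simple if and only if, for each $\ell$, all passes choose the same letter.

To see this, note that the links between passes are disjoint and are the only parts using columns $X-2$, $X-1$ and $0$. A repetition can therefore occur only between detours in a row $2r+1$. All columns $\gamma(\ell,\sigma)$ are congruent to 3 modulo 4. So the detours of passes $r$ and $r+1$ meet exactly when these passes choose different letters for some $\ell$.

*Even $z$.* For $z=2h+2$, treat the first $(2h+1)t$ variables as above, and add a last pass $h+1$. The remaining $t$ variables are live exactly during this pass, and no other variable is live there. For a pair containing one of them, choose any residue met by $I_v$ for its other variable $v$, or any residue at all if both variables are among the last $t$.

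The paths of pass $h+1$ are built by the same detour rule and then reversed, and its steps come in the order $\ell=L,\dots,1$. Append the single arc from $(x_L,2h)$ to $(x_L,2h+2)$ to each $P(h,L,\sigma)$. Properties (a)–(d) still hold.

*The timetable.* Number the steps $j=1,\dots,j^*$. Let $V_j$ be the set of variables live at step $j$, with $V_0=V_{j^*+1}=\emptyset$. We build an acyclic digraph $\mathcal B$. For $0\le j\le j^*$, its layer $j$ has one node for each assignment in $[Q]^{V_j\cap V_{j+1}}$.

For step $j=(r,\ell)$, consider each $\mu\in[Q]^{V_j}$ and each letter $\sigma$ that agrees with $\mu$ on the live variables of pair $\ell$. Add a copy of $P(r,\ell,\sigma)$, with new interior nodes, from the restriction of $\mu$ in layer $j-1$ to its restriction in layer $j$. Every node of $\mathcal B$ lies over a grid vertex, and these grid vertices are the seaports.

Number the nodes $0,1,2,\dots$ in topological order: layer 0, the interior nodes of step 1, layer 1, and so on. An arc from node $u$ to node $u'$ becomes a service between the corresponding seaports, with window $[u,u]$ and travel time $u'-u$. Set $p_i=1$ everywhere.

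The only pickup reaches the seaport of layer 0 at time 0. The only delivery leaves the seaport of layer $j^*$, and its window contains all node numbers. Both have cost zero. By (a), each step has at most $Q^{t+3}$ copies, each of length $O(Q^2)$. This gives the stated size.

*Property 2.* Times are integers, so a trip has stocking cost zero or at least 1. The cost is zero exactly when each service leaves from the node at which the previous leg arrives. Only the last node of $\mathcal B$ lies over the delivery seaport. Hence the trips without stocking cost are the paths of $\mathcal B$ from layer 0 to layer $j^*$.

By (b), such a path gives each variable $v$ a single value $b_v$. If it is a route, then by (c) and (d) its letter for the pair $v<v'$ is $(b_v,b_{v'})$ in every pass. Conversely, each $b$ determines such a route $P_b$.

Given $\chi$, put cost 1 on the first service of each copy of $P(0,\ell,\sigma)$ for which $\chi$ assigns the same colour to the two variable-value pairs specified by $\sigma$. All other services cost zero. Then $c(P_b)=F_\chi(b)\ge1$, and every other route pays at least 1 for stocking.

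*Properties 1 and 3.* Take the nonempty columns as zones, in the order $X-1,0,1,\dots,X-2$. Each has at most $z+1$ seaports. In passes $0,\dots,h$, the only services to earlier zones end at the $h$ seaports $(X-1,2r+1)$. As in Proposition 2, a route crosses each cut at most $2h+1$ times during these passes.

If $z$ is even, the services of pass $h+1$ come last on any route, because they depart last. They never move to a later zone, so they add at most one crossing. If $z$ is odd, each column is traversed in one direction only, so deleting the $h$ seaports leaves no directed cycle. □

**Theorem 2** *For every integer $z\ge1$ and every $0<\varepsilon<1$, there are $\delta>0$ and timetables with arbitrarily large $n$ that have a $(z,z+1)$-layout with $R=N$ and satisfy the following. For every linear relaxation of size at most $n^{z-\varepsilon}$, there is $c\in\{0,1\}^A$ for which $1\le LD<\infty$ and the bound of the relaxation is less than $n^{-\delta}LD$. If $z=2h+1$, the port graphs are planar and $h$ seaports meet all their directed cycles.*

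*Proof* Take a timetable from Proposition 5. Suppose that a relaxation of size $m$ has bound at least $\eta=n^{-\delta}$ for all cost vectors in property 2. By the affine form of Farkas' lemma, $\phi_c-\eta$ equals, on $\Pi$, a nonnegative combination of the $m$ slacks and the constant 1.

Evaluating at the points $\xi_{P_b}$ gives $m+1$ functions that satisfy the hypothesis of Proposition 4. Since $Q\le n=O_{z,t}(Q^{t+5})$, we obtain
$$m+1\ge C\,n^{\nu/(t+5)-(2\nu+1)\delta}\,(\ln n)^{-\nu},\tag{12}$$
where $C>0$ depends only on $z$ and $t$.

Choose $t\ge3$ with $zt/(t+5)\ge z-\varepsilon/2$, and let $\delta=\varepsilon/(8\nu+4)$. For large $Q$, (12) gives $m>n^{z-\varepsilon}$. So a relaxation of size at most $n^{z-\varepsilon}$ has bound less than $n^{-\delta}\le n^{-\delta}LD$ for one of these cost vectors. □

On these timetables, *M3* with $R=N$ is a linear relaxation of size $O(n^z\log n)$ that attains $LD$ for all costs. Thus the exponent $z$ in Theorem 1 is optimal. So is the exponent $2h+1$ obtained from Proposition 2.

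## 5 Networks of bounded directed treewidth

We now replace the sequence of zones by a tree. A *butterfly minor* of a digraph is obtained from a subgraph by contracting arcs that are the only arc leaving their tail or the only arc entering their head. We use directed treewidth through two known results.

- If $G$ has directed treewidth at most $w$, then for every $Z\subseteq N$ there is $Y\subseteq N$, with $|Y|\le w+1$, such that each strong component of $G-Y$ contains at most $|Z|/2$ vertices of $Z$. Otherwise, the components containing a majority of $Z$ would form a haven of order $w+2$, contrary to [13, (3.1)].
- For each order, every digraph of sufficiently large directed treewidth has the cylindrical grid of that order as a butterfly minor [14, Theorem 1.2].

The next proposition is a variant of a result in [10]. We include a proof.

**Proposition 6** *If $G$ has directed treewidth at most $w$, then $N$ can be recursively split in two, down to singletons, so that every route has at most $8w+18$ legs with exactly one end in any given set of the resulting tree.*

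*Proof* Say that $Z$ *guards* $S$ if $S\cap Z=\emptyset$ and no walk in $G-Z$ leaves $S$ and returns to it. A route then has at most $|Z|+1$ maximal segments in $S$. The empty set guards $N$.

Suppose that $|S|\ge2$ and that $Z$ guards $S$, with $|Z|\le2w+4$. Take $Y$ as in the first result above and add a vertex of $S$ to it, so that $|Y|\le w+2$. Let $S_1,\dots,S_p$ be the strong components of $G[S\setminus Y]$ in topological order. Each union $S_1\cup\dots\cup S_i$ is guarded by $Z\cup Y$.

Let $C_i$ be the strong component of $G-Y$ containing $S_i$, and put $Z_i=Y\cup(Z\cap C_i)$. A walk in $G-Z_i$ with both ends in $S_i$ stays in $C_i$. It therefore avoids $Z$, stays in $S\setminus Y$, and so stays in $S_i$. Thus $Z_i$ guards $S_i$, and $|Z_i|\le2w+4$. Since $|S_i|<|S|$, we can decompose each $S_i$ recursively.

Assemble $S$ by merging $S_1,\dots,S_p$ in order and then adding the vertices of $S\cap Y$ one at a time. A route has at most $(3w+7)+(w+2)=4w+9$ maximal segments in each set so formed. Each segment accounts for two legs. □

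**Theorem 3** *(i) If the port graph has directed treewidth at most $w$, then each of $LD$ and $LDC$ is the value of a linear program of size $n^{O(w+1)}$ per commodity whose constraints do not depend on the costs.*

*(ii) Let $\mathcal C$ be a class of digraphs that is closed under butterfly minors and has unbounded directed treewidth. For every $\Delta$, there are timetables with port graph in $\mathcal C$ and arbitrarily large $n$ on which every linear relaxation of size at most $n^\Delta$ has bound less than $n^{-1/24}LD$ for some $c\in\{0,1\}^A$ with $1\le LD<\infty$.*

*Proof* (i) Fix a commodity and the tree of Proposition 6. A *trace* of a set $S$ in the tree is a set of at most $8w+18$ legs, each with exactly one end in $S$. At a leaf, we allow only the empty set, or an arriving leg together with a leg that may follow it. At the root, we allow only one pickup together with one delivery.

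Introduce a nonnegative variable $\lambda(S,F)$ for each trace $F$ of $S$. If $S$ has children $S'$ and $S''$, also introduce a nonnegative variable for each pair of traces $F',F''$ that agree on the services between $S'$ and $S''$ and whose symmetric difference is a trace of $S$. Require the marginals of these variables with respect to $F'$, $F''$ and $F'\triangle F''$ to be $\lambda(S',\cdot)$, $\lambda(S'',\cdot)$ and $\lambda(S,\cdot)$. Require the variables $\lambda(N,\cdot)$ to sum to $1-y^k$. This system has size $n^{O(w+1)}$.

By sampling from the root downwards, every solution is a nonnegative combination, of total weight $1-y^k$, of consistent choices of one trace per set. In such a choice, a service is in the leaf trace at one of its ends exactly when it is in the leaf trace at the other. The leaf traces contain one pickup and one delivery. They cannot form a cycle, since arrival times increase, so they form a route. Conversely, every route gives a consistent choice by Proposition 6.

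The cost and the use of each service are linear in the leaf variables. Adding the capacity constraints therefore gives a program equivalent to (1)–(4). For $LDC$, omit the forbidden services.

(ii) By the grid theorem, $\mathcal C$ contains all cylindrical grids and their subgraphs. Apply Proposition 5 with $t=1$ and odd $z=\nu\ge3$, and take $\delta=1/24$ in (12). The exponent of $n$ there is $(2\nu-1)/24$, which exceeds $\Delta$ for large $\nu$. Fix such a $\nu$ and let $Q$ grow. □

## 6 Conclusion

We extended the comparison theorem of Ayar and Yaman to instances with profitable cycles. Given a $(z,\kappa)$-layout with fixed $z$, the Lagrangian bound is attained with size $O(2^\kappa n^z\log n)$ per commodity. In the worst case, no relaxation whose constraints are independent of the service costs can lower the exponent, even at a small polynomial loss in the bound. On classes closed under butterfly minors, bounded directed treewidth is exactly the condition for polynomial size.

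Our results concern size and strength, and we have not tested solution times. The experiments in [2] show that a stronger model need not be faster, so a computational comparison would be useful. We also leave open how to find a best layout, and whether the factor $2^\kappa$ can be reduced.
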